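\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\mat}{\mathbf}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\opi}{\overline{\boldsymbol{\pi}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\oA}{\overline{\mathbf{A}}}
\newcommand{\oP}{\overline{\mathbf{P}}}
\newcommand{\ow}{\overline{w}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{PageRank in Undirected Random Graphs\\ via One Step of the Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

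\begin{document}
\maketitle

\begin{abstract}
PageRank is a standard tool for ranking and clustering the vertices of a network. Avrachenkov, Kadavankandy, Ostroumova Prokhorenkova and Raigorodskii proved that it is close in total variation to a mixture of the restart distribution and the degree distribution, provided that the graph is undirected, the degrees are comparable, the nontrivial eigenvalues of the random walk tend to zero, and the restart distribution has Euclidean norm $O(1/\sqrt n)$. We prove this theorem in a few lines and with an explicit bound. The error satisfies a PageRank equation of its own, so it is at most the distance to stationarity after one step of the walk. The same argument and the scalar Bernstein inequality recover their theorems on Chung-Lu graphs and on the Stochastic Block Model, under weaker conditions on the expected degrees.

\medskip
\noindent\textbf{Keywords:} PageRank, random walks, expander graphs, Chung-Lu model, Stochastic Block Model
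\end{abstract}

\section{Introduction}

PageRank was designed to rank Web pages \cite{PBMW} and is now also applied to undirected networks, for instance in local graph partitioning \cite{ACL}. Random graphs are a natural setting in which to ask what it measures. For sparse directed models, its limiting distribution can be described by local weak convergence \cite{GHL}. For undirected graphs with strong expansion, Avrachenkov, Kadavankandy, Ostroumova Prokhorenkova and Raigorodskii \cite{AKOR} showed that PageRank with a delocalized preference vector is asymptotically a mixture of that vector and the degree distribution. They also proved an element-wise version for Chung-Lu graphs and a mean-field version for the Stochastic Block Model (SBM). Later studies of block models rely on concentration in spectral norm \cite{AKL} or on eigenvector perturbation theory \cite{CZR}.

The only proof of the main theorem of \cite{AKOR} that we know of is the original one. It expands the resolvent of the walk in eigenvectors, rewrites the mixture in the same basis, and estimates the difference of the two expansions. In this paper we replace those three steps by one identity and the triangle inequality. First, we prove the main theorem under its original assumptions (Theorem~\ref{th:tv}). Then we use the same identity in another norm to obtain element-wise convergence on Chung-Lu graphs (Theorem~\ref{th:element}). Here the preference vector is deterministic with entries $O(1/n)$, and the minimum expected degree grows faster than $\log n$. Finally, we obtain the mean-field approximation for the SBM (Theorem~\ref{th:sbm}). Here the damping factor is fixed and below one, the preference vector has Euclidean norm $O(1/\sqrt n)$, and the minimum expected degree tends to infinity at any rate. In the last two results the average expected degree must be within a constant factor of the minimum one. Theorems 1--3 imply Propositions 1--3 of \cite{AKOR}, respectively. Beyond elementary linear algebra we use only the scalar Bernstein inequality, and Theorem~\ref{th:tv} does not need it.

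The ingredients are known, and our contribution is to show that they suffice. Mixing in one step is offered in \cite[Section~3]{AKOR} as an intuitive explanation, although the proof there takes another route. The closest rigorous argument is that of Grolmusz \cite{Grol}, who showed that PageRank is no farther from the degree distribution than the preference vector is. Our first inequality can also be obtained by applying his bound after one step of the walk, through the recursion for PageRank used in \cite{ACL}. Our second inequality is the usual spectral mixing estimate \cite[Chapter~1]{Chung}. Other borrowed ideas are credited where they appear.

\section{Definitions}

Let $G$ be an undirected graph on $\{1,\dots,n\}$ with symmetric $0$--$1$ adjacency matrix $\mat A$. Loops are allowed. With $\ones$ the all-ones column vector, put
\[
\mat d=\mat A\ones,\qquad \mat D=\operatorname{diag}(\mat d),\qquad
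\vol(G)=\sum_i d_i,\qquad \bmu=\frac{\mat d}{\vol(G)} .
\]
The random walk on $G$ has transition matrix $\mat P=\mat A\mat D^{-1}$, with the convention that it stays put at an isolated vertex. Thus $\mat P$ is column-stochastic and $\mat A=\mat P\mat D$. In particular,
\begin{equation}\label{eq:P}
\mat P\bmu=\bmu,\qquad \norm{\mat P\mat z}_1\le\norm{\mat z}_1\quad\text{for all }\mat z\in\mathbb R^n .
\end{equation}

If no vertex is isolated, $\mat P$ is similar to the symmetric matrix $\mat Q=\mat D^{-1/2}\mat A\mat D^{-1/2}$, whose eigenvalues we write as $1=\lambda_1\ge\dots\ge\lambda_n$. The unit vector $\mat u=\mat D^{1/2}\ones/\sqrt{\vol(G)}$ satisfies $\mat Q\mat u=\mat u$. Subtracting $\mat u\mat u^T$ from $\mat Q$ replaces $\lambda_1$ by $0$ and keeps the other eigenvalues, so
\begin{equation}\label{eq:lambda}
\lambda:=\max\{|\lambda_2|,|\lambda_n|\}=\norm{\mat Q-\mat u\mat u^T}_2 .
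\end{equation}

For a family of random graphs indexed by $n$, an event holds with high probability (w.h.p.) if it fails with probability $O(n^{-c})$ for some $c>0$. By ``$X_n=o(1)$ w.h.p.'' we mean that $X_n\le\psi(n)$ w.h.p.\ for some deterministic $\psi(n)\to0$. We write $f\gg g$ for $g=o(f)$. The constants $K,C\ge1$ do not depend on $n$. The main theorem of \cite{AKOR} makes two assumptions on the family.

\medskip
\noindent\textit{Property 1:} $0<d_{\max}\le K d_{\min}$ w.h.p.

\smallskip
\noindent\textit{Property 2:} $\lambda=o(1)$ w.h.p.

\medskip
We say that $G$ has \emph{independent edges} if the entries $A_{ij}$, $i\le j$, are independent. In that case $\oA=\mathbb E\mat A$, the vector of expected degrees is $\mat w=\oA\ones$, and $\mat W=\operatorname{diag}(\mat w)$. The minimum, average and maximum of the $w_i$ are $w_{\min}$, $\ow$ and $w_{\max}$.

Given a damping factor $\alpha\in[0,1]$ and a probability vector $\mat v$, called the preference vector or restart distribution, PageRank is the probability vector $\bpi$ with
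\begin{equation}\label{eq:PR}
\bpi=\alpha\mat P\bpi+(1-\alpha)\mat v .
\end{equation}
For $\alpha<1$ it is unique, since $\mat I-\alpha\mat P$ is invertible by \eqref{eq:P}. We compare it with the mixture
\begin{equation}\label{eq:mix}
\opi=\alpha\bmu+(1-\alpha)\mat v .
\end{equation}

\section{Convergence in total variation}

The total variation distance between probability vectors is $\dtv(\mat x,\mat y)=\frac12\norm{\mat x-\mat y}_1$. The last assertion of the following theorem is the main theorem of \cite{AKOR}.

\begin{theorem}\label{th:tv}
Let $G$ have no isolated vertices and let $0\le\alpha\le1$. If $\alpha=1$, assume that $\lambda<1$. Then, for every preference vector $\mat v$,
\begin{equation}\label{eq:main}
\norm{\bpi-\opi}_1\;\le\;\alpha\norm{\mat P\mat v-\bmu}_1\;\le\;
\alpha\lambda\sqrt{\frac{\vol(G)}{d_{\min}}}\,\norm{\mat v}_2 .
\end{equation}
In particular, for a family with Properties 1 and 2 and for $\norm{\mat v}_2=O(1/\sqrt n)$, we have $\dtv(\bpi,\opi)=o(1)$ w.h.p.
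\end{theorem}

\noindent\textit{Observations:}
\begin{enumerate}
\item The bound is deterministic, so $\alpha$ and $\mat v$ may depend on $n$ and on the graph.
\item The maximum degree does not appear in \eqref{eq:main}. Property 1 can therefore be weakened to a bound on the ratio of the average degree to the minimum degree.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:tv}]
If $\alpha=1$, the eigenvalue $1$ of $\mat P$ is simple because $\lambda<1$, and so $\bpi=\bmu=\opi$. Otherwise let $\beps=\bpi-\opi$. Subtracting \eqref{eq:mix} from \eqref{eq:PR} and using $\mat P\opi=\alpha\bmu+(1-\alpha)\mat P\mat v$, we get
\begin{equation}\label{eq:error}
\beps=\alpha(\mat P\bpi-\bmu)=\alpha\mat P\beps+(1-\alpha)\,\alpha(\mat P\mat v-\bmu).
\end{equation}
Hence $\norm{\beps}_1\le\alpha\norm{\beps}_1+(1-\alpha)\alpha\norm{\mat P\mat v-\bmu}_1$, which rearranges to the first inequality.

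Since $\ones^T\mat v=1$, we have $\mat P\mat v-\bmu=\mat D^{1/2}(\mat Q-\mat u\mat u^T)\mat D^{-1/2}\mat v$. By the Cauchy--Schwarz inequality and \eqref{eq:lambda},
\[
\norm{\mat P\mat v-\bmu}_1
\le\sqrt{\vol(G)}\,\norm{(\mat Q-\mat u\mat u^T)\mat D^{-1/2}\mat v}_2
\le\sqrt{\vol(G)}\,\frac{\lambda\norm{\mat v}_2}{\sqrt{d_{\min}}} .
\]
This is the second inequality. Under the final hypotheses, the right side of \eqref{eq:main} is w.h.p.\ at most $\lambda\sqrt{Kn}\,\norm{\mat v}_2=O(\lambda)=o(1)$.
\end{proof}

Nothing is lost in the reduction to one step, as the next corollary shows. It is the analogue of the two-sided bound in \cite{Grol}.

\begin{corollary}
Fix $\alpha\in(0,1)$. Along any sequence of graphs without isolated vertices and any sequence of preference vectors, $\dtv(\bpi,\opi)\to0$ if and only if $\dtv(\mat P\mat v,\bmu)\to0$.
\end{corollary}

\begin{proof}
One direction is \eqref{eq:main}. For the other, \eqref{eq:error} gives $\alpha(1-\alpha)\norm{\mat P\mat v-\bmu}_1\le(1+\alpha)\norm{\beps}_1$.
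\end{proof}

\section{Chung-Lu random graphs}

We now use \eqref{eq:error} to control each entry of PageRank in the model of Chung and Lu \cite{CL}. Total variation for this model is treated in Corollary~\ref{cor:cl} below.

\subsection{The Model and a Concentration Lemma}

\begin{definition}
Let $w_1,\dots,w_n>0$ have average $\ow$ and satisfy $w_{\max}^2\le n\ow$. The Chung-Lu graph $\mathcal G(w)$ has independent edges with $\mathbb E A_{ij}=w_iw_j/(n\ow)$ for all $i,j$.
\end{definition}

The expected degrees are then the $w_i$, and we write $\bnu=\mat w/(n\ow)$. The Erd\H{o}s-R\'enyi graph with edge probability $p$ corresponds to $w_i=np$.

\begin{lemma}[Bernstein's inequality, see {\cite[Chapter~2]{BLM}}]\label{lem:bern}
Let $Y$ be a sum of finitely many independent random variables, each within $b$ of its mean, and let $\operatorname{Var}Y\le\sigma^2$. Then, for $\tau>0$,
\[
\mathbb P(|Y-\mathbb EY|\ge\tau)\le2\exp\Bigl(-\frac{\tau^2}{2\sigma^2+2b\tau/3}\Bigr).
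\]
\end{lemma}

If the summands lie in $[0,b]$, we may take $\sigma^2=b\,\mathbb EY$, and so
\begin{equation}\label{eq:chernoff}
\mathbb P(|Y-\mathbb EY|\ge\eta\,\mathbb EY)\le2\exp\Bigl(-\frac{\eta^2\,\mathbb EY}{3b}\Bigr),\qquad 0<\eta\le1 .
\end{equation}

\subsection{Element-wise Convergence}

The step that followed \eqref{eq:error} is not special to the $L^1$-norm.

\begin{lemma}\label{lem:contr}
Let $0\le\alpha<1$, and let a matrix $\mat M$ and a norm satisfy $\norm{\mat M\mat x}\le\norm{\mat x}$ for all $\mat x$. If $\mat z=\alpha\mat M\mat z+(1-\alpha)\mat r$, then $\norm{\mat z}\le\norm{\mat r}$.
\end{lemma}

\begin{proof}
We have $\norm{\mat z}\le\alpha\norm{\mat z}+(1-\alpha)\norm{\mat r}$.
\end{proof}

On a graph without isolated vertices, take $\norm{\mat x}_\mu=\max_i|x_i|/\mu_i$. Measuring PageRank against the degrees in this way is familiar from \cite{ACL,HHL}. Since $\mat P$ is nonnegative and fixes $\bmu$, it preserves the entry-wise inequalities $-c\bmu\le\mat x\le c\bmu$. Thus $\norm{\mat P\mat x}_\mu\le\norm{\mat x}_\mu$. Applying Lemma~\ref{lem:contr} to \eqref{eq:error}, we obtain for $\alpha<1$ and every $i$
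\begin{equation}\label{eq:entry}
|\pi_i-\overline\pi_i|\le\alpha\mu_i\norm{\mat P\mat v-\bmu}_\mu\le\overline\pi_i\norm{\mat P\mat v-\bmu}_\mu .
\end{equation}

\begin{theorem}\label{th:element}
Consider $\mathcal G(w)$ with $\ow\le Kw_{\min}$ and $w_{\min}\gg\log n$. Let $0\le\alpha<1$, and let $\mat v$ be a deterministic preference vector with $\max_iv_i\le C/n$. Then w.h.p., for all $i$,
\[
|\pi_i-\overline\pi_i|\le C'\sqrt{\frac{\log n}{w_{\min}}}\;\overline\pi_i ,
\]
where $C'$ depends only on $C$ and $K$.
\end{theorem}

This contains \cite[Proposition~2]{AKOR}, which assumes $w_{\max}\le Kw_{\min}$ and $w_{\min}>\log^cn$ with $c>1$.

\begin{proof}
Consider the sums $d_i=\sum_jA_{ij}$ and $Y_i=\sum_jA_{ij}v_j/w_j$, which also occur in \cite[Appendix~A]{AKOR}. Each has independent terms. The first has mean $w_i$ and terms in $[0,1]$. The second has mean $\nu_i\ge1/(Kn)$ and terms in $[0,C/(nw_{\min})]$. In both cases the mean is at least $w_{\min}/(CK)$ times the bound on the terms.

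Put $\eta=\sqrt{6CK\log n/w_{\min}}$, which is at most $1/2$ for large $n$. By \eqref{eq:chernoff} and a union bound over the $2n$ sums, with probability at least $1-4/n$,
\[
|d_i-w_i|\le\eta w_i\quad\text{and}\quad|Y_i-\nu_i|\le\eta\nu_i\qquad\text{for all }i .
\]
On this event no vertex is isolated and $\mu_i=(1+O(\eta))\nu_i$. Moreover, since all terms of the next sum are nonnegative,
\[
(\mat P\mat v)_i=\sum_j\frac{A_{ij}v_j}{d_j}=(1+O(\eta))Y_i=(1+O(\eta))\nu_i .
\]
The implied constants are absolute. Hence $\norm{\mat P\mat v-\bmu}_\mu=O(\eta)$, and \eqref{eq:entry} completes the proof.
\end{proof}

\noindent\textit{Remark:} If loops are deleted, the means of $d_i$ and $Y_i$ are multiplied by $1-\nu_i$ and $1-v_i$. Both factors are $1-O(1/w_{\min})$, because $\nu_i\le1/w_i$ and $w_{\min}\le n$. The same proof, with $\eta$ doubled, therefore covers the loopless model.

\medskip
\noindent\textit{Remark:} Power-law weights $w_i=c\,(i_0+i)^{-1/(\gamma-1)}$ with fixed $\gamma>2$ and with $i_0\ge0$ satisfy
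\[
\frac{\ow}{w_{\min}}\le\frac1n\sum_{i=1}^n\Bigl(\frac ni\Bigr)^{1/(\gamma-1)}\le\int_0^1x^{-1/(\gamma-1)}\,dx=\frac{\gamma-1}{\gamma-2}.
\]
So Theorem~\ref{th:element} applies to them when $\ow\gg\log n$. The case $\gamma=4$ with $\ow$ of order $n^{1/6}$ was simulated in \cite[Section~6]{AKOR}, where no decay of the maximum relative error was visible. For $\mat v$ as in the theorem that error does tend to zero, with the slowly decaying bound $O(n^{-1/12}\sqrt{\log n})$.

\section{Mean-field PageRank for the Stochastic Block Model}

In a graph with communities, one step of the walk need not mix. The natural comparison is then with the PageRank of the expected graph. We recall the model of \cite{HLL} in its two-community form.

\begin{definition}
Partition the vertices into communities $V_1$ and $V_2$. The SBM graph has independent edges, with $\mathbb EA_{ij}=p$ if $i$ and $j$ lie in the same community and $\mathbb EA_{ij}=q$ otherwise.
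\end{definition}

The proof does not use the block structure, so we allow any graph with independent edges. For $w_{\min}>0$ and $\alpha<1$, put
\[
\oP=\oA\mat W^{-1},\qquad \opi_{\mathrm{MF}}=(1-\alpha)(\mat I-\alpha\oP)^{-1}\mat v .
\]

\begin{theorem}\label{th:sbm}
Let $G$ have independent edges with $w_{\min}\ge1$ and $\ow\le Kw_{\min}$, and let $0\le\alpha<1$. With probability at least $1-2e^{-n}$, every preference vector with $\norm{\mat v}_2\le C/\sqrt n$ satisfies
\[
\dtv(\bpi,\opi_{\mathrm{MF}})\le\Bigl(\frac{6\sqrt K}{1-\alpha}+C^2\Bigr)w_{\min}^{-1/4}.
\]
In particular, if $\alpha$ is fixed and $w_{\min}\to\infty$, this distance is $o(1)$ w.h.p.
\end{theorem}

\noindent\textit{Discussion:} Proposition 3 of \cite{AKOR} is the last assertion for an SBM with $w_{\max}\le Kw_{\min}$ and $w_{\min}\gg\log^3n$. It is proved there with the matrix Bernstein inequality and the concentration of every degree, neither of which is needed here. That proposition states no rate, but its proof gives $O(\sqrt{\log n/w_{\min}})$, which in its range is better than the rate above.

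\begin{corollary}
Consider an SBM with $|V_1|=|V_2|=n/2$ and $n(p+q)\to\infty$. Let $\beta=(p-q)/(p+q)$, and let $g_i=1/\sqrt n$ on $V_1$ and $g_i=-1/\sqrt n$ on $V_2$. For fixed $\alpha<1$ and $\norm{\mat v}_2=O(1/\sqrt n)$, PageRank is w.h.p.\ within $o(1)$ in total variation of
\[
\frac{\alpha}{n}\ones+(1-\alpha)\Bigl(\mat v+\frac{\alpha\beta}{1-\alpha\beta}(\mat g^T\mat v)\,\mat g\Bigr).
\]
\end{corollary}

\begin{proof}
Here $\oP=\frac1n\ones\ones^T+\beta\mat g\mat g^T$, so $\mat x=\opi_{\mathrm{MF}}$ satisfies $\mat x=\frac\alpha n\ones+\alpha\beta(\mat g^T\mat x)\mat g+(1-\alpha)\mat v$. Multiplying by $\mat g^T$ gives $\mat g^T\mat x=\frac{1-\alpha}{1-\alpha\beta}\,\mat g^T\mat v$. Thus $\mat x$ is the displayed vector, as computed in \cite{AKOR}, and Theorem~\ref{th:sbm} applies.
\end{proof}

The proof of Theorem~\ref{th:sbm} uses one estimate on $\mat H=\mat A-\oA$. It is a variant of \cite[Lemma~4.1]{GV}, and we give its short proof in Appendix~\ref{ap:cut}.

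\begin{lemma}\label{lem:cut}
Let $G$ have independent edges and $\ow\ge1$. With probability at least $1-2e^{-n}$, we have $\norm{\mat H\mat z}_1\le6n\sqrt{\ow}\,\norm{\mat z}_\infty$ for all $\mat z\in\mathbb R^n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:sbm}]
We work on the event of Lemma~\ref{lem:cut}. For an arbitrary $\mat v\in\mathbb R^n$, let $\bpi$ solve \eqref{eq:PR} and let $\mat x$ solve $\mat x=\alpha\oP\mat x+(1-\alpha)\mat v$. The difference $\bdel(\mat v)=\bpi-\mat x$ is linear in $\mat v$, and we bound it in two ways. Since $\mat P$ and $\oP$ are column-stochastic, Lemma~\ref{lem:contr} gives
\begin{equation}\label{eq:first}
\norm{\bdel(\mat v)}_1\le\norm{\bpi}_1+\norm{\mat x}_1\le2\norm{\mat v}_1 .
\end{equation}

For the second bound, put $\mat y=\mat W^{-1}\mat x$, so that $\mat y=\alpha\mat W^{-1}\oA\mat y+(1-\alpha)\mat W^{-1}\mat v$. The matrix $\mat W^{-1}\oA$ is row-stochastic, so Lemma~\ref{lem:contr} gives $\norm{\mat y}_\infty\le\norm{\mat v}_\infty/w_{\min}$. Next we subtract the equations for $\bpi$ and $\mat x$, as is usual in the sensitivity analysis of PageRank (see \cite{LM} for a survey), and use $\mat A=\mat P\mat D$:
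\[
\bdel(\mat v)=\alpha\mat P\bdel(\mat v)+\alpha(\mat P-\oP)\mat x,\qquad
(\mat P-\oP)\mat x=\mat P(\mat W-\mat D)\mat y+\mat H\mat y .
\]
As $\mat d-\mat w=\mat H\ones$, Lemmas \ref{lem:contr} and \ref{lem:cut} yield
\begin{equation}\label{eq:second}
\norm{\bdel(\mat v)}_1
\le\frac{\alpha}{1-\alpha}\bigl(\norm{\mat H\ones}_1\norm{\mat y}_\infty+\norm{\mat H\mat y}_1\bigr)
\le\frac{12\sqrt K}{1-\alpha}\cdot\frac{n\norm{\mat v}_\infty}{\sqrt{w_{\min}}} .
\end{equation}

Now let $\mat v$ be a preference vector with $\norm{\mat v}_2\le C/\sqrt n$, and let $t=w_{\min}^{1/4}/n$. Write $\mat v=\mat v'+\mat v''$, where $\mat v'$ keeps the entries that are at most $t$ and $\mat v''$ keeps the others. Then $\norm{\mat v'}_\infty\le t$ and $\norm{\mat v''}_1\le\norm{\mat v}_2^2/t\le C^2w_{\min}^{-1/4}$. Applying \eqref{eq:second} to $\mat v'$ and \eqref{eq:first} to $\mat v''$, we conclude that
\[
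2\,\dtv(\bpi,\opi_{\mathrm{MF}})=\norm{\bdel(\mat v)}_1\le\Bigl(\frac{12\sqrt K}{1-\alpha}+2C^2\Bigr)w_{\min}^{-1/4}.\qedhere
\]
\end{proof}

Theorem~\ref{th:sbm} also gives the total variation result for Chung-Lu graphs, which is obtained in \cite{AKOR} from eigenvalue estimates when $\ow\gg\log^6n$ and $w_{\max}\le Kw_{\min}$.

\begin{corollary}\label{cor:cl}
Consider $\mathcal G(w)$ with $\ow\le Kw_{\min}$ and $w_{\min}\to\infty$. For fixed $\alpha<1$ and $\norm{\mat v}_2=O(1/\sqrt n)$, we have $\dtv(\bpi,\opi)=o(1)$ w.h.p.
\end{corollary}

\begin{proof}
Here $\oP=\bnu\ones^T$, so $\opi-\opi_{\mathrm{MF}}=\alpha(\bmu-\bnu)$. On the event of Lemma~\ref{lem:cut} we have $|\vol(G)-n\ow|\le\norm{\mat d-\mat w}_1\le6n\sqrt{\ow}$. Hence $\vol(G)>0$ for large $n$, and
\[
\norm{\bmu-\bnu}_1\le\Bigl|1-\frac{\vol(G)}{n\ow}\Bigr|+\frac{\norm{\mat d-\mat w}_1}{n\ow}\le\frac{12}{\sqrt{\ow}}=o(1).
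\]
Together with Theorem~\ref{th:sbm}, this proves the claim.
\end{proof}

\section{Conclusions}

For a fixed damping factor in $(0,1)$, the mixture of the preference vector and the degree distribution approximates PageRank in total variation exactly when one step of the walk brings the preference vector close to stationarity. Expansion is one way to verify this, and on Chung-Lu graphs scalar concentration is another. It remains to be seen whether an equally short argument can improve the rate in Theorem~\ref{th:sbm} to $w_{\min}^{-1/2}$. By \eqref{eq:second}, that rate already holds when the entries of the preference vector are $O(1/n)$.

\appendix
\section{Proof of Lemma \ref{lem:cut}}\label{ap:cut}

The maximum of $\norm{\mat H\mat z}_1$ over $\norm{\mat z}_\infty\le1$ is the maximum of $\mat s^T\mat H\mat z$ over $\mat s,\mat z\in\{-1,1\}^n$. For a fixed pair of sign vectors,
\[
\mat s^T\mat H\mat z=\sum_{i<j}(s_iz_j+s_jz_i)H_{ij}+\sum_is_iz_iH_{ii}.
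\]
The terms are independent, have mean zero and are bounded by $2$ in absolute value. Their total variance is at most $4\sum_{i<j}\overline A_{ij}+\sum_i\overline A_{ii}\le2n\ow$. Since $\ow\ge1$, Lemma~\ref{lem:bern} gives
\[
\mathbb P\bigl(|\mat s^T\mat H\mat z|\ge6n\sqrt{\ow}\bigr)
\le2\exp\Bigl(-\frac{36n^2\ow}{4n\ow+8n\sqrt{\ow}}\Bigr)\le2e^{-3n}.
\]
There are $4^n\le e^{2n}$ pairs, and a union bound finishes the proof. \qed

\end{document}
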